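\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\Lres}{L_{\mathrm{res}}}
\newcommand{\rms}[1]{[\![#1]\!]}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ws}{w^{\star}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ASCD}{\mbox{\sc AsySCD}}
\newcommand{\MSCD}{\mbox{\sc MaskSCD}}
\newcommand{\Accel}{\mbox{\sc Accel}}
\newcommand{\Solve}{\mbox{\sc Solve}}

\title{A Parallel Stochastic Coordinate Algorithm with the Optimal\\
Processor Exponent $3/4$ for Bounded Lipschitz Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

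\begin{document}
\maketitle

\begin{abstract}
Asynchronous stochastic coordinate descent gives near-linear speedup on
$O(n^{1/2}/\Lambda)$ processors, where $n$ is the number of variables and
$\Lambda$ is the ratio of the restricted to the coordinate Lipschitz constant
of the gradient. We describe a coordinate method whose speedup over serial
\emph{accelerated} coordinate descent is linear on $n^{3/4}/\Lambda^{1/2}$
processors, up to an $n^{o(1)}$ factor and logarithms. It applies to twice
continuously differentiable convex functions on $\R^n$, with or without
separable constraints and with or without essential strong convexity. Cost is
counted in partial derivatives. The method synchronizes between rounds and may
evaluate derivatives at infeasible points. For $\Lambda\le n^{1/6}$ we prove a
matching limit: no randomized gradient-based algorithm on polynomially many
processors has worst-case speedup above $O(n^{3/4}\sqrt{\log n}/\Lambda^{1/2})$.
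For bounded $\Lambda$, the best exponent of $n$ in the number of processors is
therefore $3/4$.
\end{abstract}

\noindent{\bf Keywords:} Parallel Optimization, Stochastic Coordinate Descent,
Restricted Lipschitz Constant, Lower Bounds

\section{Introduction}\label{sec:intro}

We ask how many processors can usefully share the work of solving
\begin{equation}\label{eq:problem}
\min_{x\in\Omega}\ f(x),\qquad \Omega=\Omega_1\times\dots\times\Omega_n .
\end{equation}
Here $f$ is smooth and convex, and each $\Omega_i$ is a nonempty closed
interval, possibly all of $\R$. The unit of work is one partial derivative of
$f$.

\citet{Liu15} studied this question for their asynchronous stochastic
coordinate descent algorithm, \ASCD. They introduced the ratio
$\Lambda=\Lres/\Lmax$, which compares the largest column norm of the Hessian
with its largest diagonal entry. They proved near-linear speedup on
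$O(n^{1/2}/\Lambda)$ processors without constraints, and on
$O(n^{1/4}/\Lambda^{1/2})$ processors with constraints. Using a variant of
$\Lres$, \citet{CCT21a,CCT21b} extended the first bound to the constrained case
and showed that it is tight for this algorithm. The guarantees for synchronous
and accelerated variants stop at the same order in the worst case. These
results leave open whether $n^{1/2}$ is a limit of the problem class or only of
the algorithms.

We show that the limit of the class is $n^{3/4}$. Let $l$ be the essential
strong convexity parameter and let $\kappa=\max\{1,\Lmax/l\}$. Up to a factor
$n^{o(1)}$ and logarithms, our algorithm \MSCD\ solves \eqref{eq:problem} with
\[
n\sqrt{\kappa}\ \text{ partial derivatives, evaluated in }\
n^{1/4}\sqrt{\Lambda\kappa}\ \text{ parallel rounds.}
\]
The first number is the cost of serial accelerated coordinate descent. Speedup
is thus near-linear on $n^{3/4}/\Lambda^{1/2}$ processors, with or without
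constraints. The same processor count holds for general convex functions. We
require $f$ to be convex and twice continuously differentiable on all of
$\R^n$, because the algorithm evaluates derivatives outside $\Omega$. In the
other direction, for $\Lambda\le n^{1/6}$ we construct functions with
$\kappa=2$ on which polynomially many processors need
$\Omega(n^{1/4}\sqrt{\Lambda/\log n})$ rounds of gradient evaluations.

The algorithm alternates two reductions. Acceleration replaces a problem by
about $K$ better conditioned problems. Sampling replaces each of these by a
problem in a fraction $1/K$ of the variables. Each level of the recursion then
costs about $n$ partial derivatives. The number of rounds is small if the
Hessian block of the sampled variables shrinks in proportion to the sample. For
a quadratic, this is a fact about random submatrices. For a general function it
is the main difficulty, since the Hessian depends on the iterate and the
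iterate depends on the sample.

We control this dependence with Gaussian shifts that mask the sample. A shift
is put into use gradually, and each recursive call replaces the unused part by
a fresh copy. Sampled and unsampled coordinates then receive the same total
variance, and every subproblem can still be solved to high accuracy. A relative
entropy argument bounds the information that the iterates carry about the
sample. The constant $\Lres$ converts this into a bound on the Hessian block.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:alg}
gives the algorithm. Sections~\ref{sec:upper} and \ref{sec:lower} state the
upper and lower bounds, which are proved in the appendices.
Section~\ref{sec:ext} treats bounded delays, and Section~\ref{sec:concl}
concludes.

\subsection*{Notation and Assumption}

\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or spectral norm, and $e_i$ is the $i$th
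coordinate vector. For a random vector or matrix $X$ we write
$\rms{X}:=(\E\|X\|^2)^{1/2}$.
\item For $U\subset\{1,\dots,n\}$, $\R^U$ is the space of vectors supported on
$U$. The corresponding blocks of the gradient and Hessian are $\nabla_Uf$ and
$\nabla^2_Uf$. The centered Gaussian law on $\R^U$ with covariance $\sigma^2I$
is $\Nor_U(\sigma^2)$.
\item $S$ is the solution set of \eqref{eq:problem}, and $f^*$ is the optimal
value.
\item The problem has \emph{quadratic growth} with parameter $l>0$ if
\begin{equation}\label{eq:qg}
f(x)-f^*\ge \tfrac l2\,\dist(x,S)^2\quad\text{for all }x\in\Omega .
\end{equation}
The essential strong convexity condition of \citet{Liu15} implies
\eqref{eq:qg} with the same $l$.
\item A \emph{round} is a set of partial derivatives whose points and indices
are fixed before any of them is evaluated. On $P$ processors, a round of $b$
derivatives takes time $\lceil b/P\rceil$.
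\item $C$ denotes an absolute constant whose value may change from line to
line.
\end{itemize}

\begin{assumption}\label{ass}
The function $f$ is convex and twice continuously differentiable on $\R^n$,
with $n\ge16$. There are known constants $\Lmax$ and $\Lres$ such that
\[
[\nabla^2f(x)]_{ii}\le\Lmax,\qquad \|\nabla^2f(x)e_i\|\le\Lres
\qquad\text{for all $x\in\R^n$ and all $i$.}
\]
The set $S$ is nonempty, and a bound $R_0\ge\dist(x_0,S)$ is known for the
starting point $x_0$.
\end{assumption}

\subsection*{Lipschitz Constants}

These are the coordinate and restricted Lipschitz constants of \citet{Liu15}.
Since the Hessian is positive semidefinite, we may take
$1\le\Lambda\le\sqrt n$. Bounding the spectral norm by the trace and by the
Frobenius norm gives
\begin{equation}\label{eq:block}
\|\nabla^2_Uf(x)\|\le\min\big\{|U|\Lmax,\ \sqrt{|U|}\,\Lres\big\}.
\end{equation}
In particular, the usual Lipschitz constant $L$ of $\nabla f$ is at most
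$\sqrt n\Lres$. This order is attained by the Hessian
$I+n^{-1/2}\mathbf{1}\mathbf{1}^T$, for which $\Lambda\le2$.

If $U$ contains a fraction $q$ of the coordinates, then \eqref{eq:block} gives
the bound $\sqrt q\,\sqrt n\Lres$. Our analysis needs $q$ in place of $\sqrt q$.
Assumption~\ref{ass} supplies no fixed matrix with small diagonal that dominates
all the Hessians, and no bound on third derivatives. We therefore have to prove
the better estimate along the path of the algorithm.

\section{Related Work}\label{sec:related}

\emph{Serial stochastic coordinate descent} needs $O(n\kappa\log(1/\epsilon))$
partial derivatives, and acceleration lowers this to
$O(n\sqrt\kappa\log(1/\epsilon))$ \citep{Nesterov12}. Accelerated methods for
separable constraints are given by \citet{FR15} and \citet{LLX15}, and for
quadratic growth by \citet{FQ20}. We measure speedup against these bounds.

For \emph{asynchronous methods}, \citet{Avron15} and \citet{CM26} treat linear
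systems, and \citet{LW15} treat inconsistent reads. \citet{CCT21a} remove the
independence assumptions on the delays. Their Lipschitz parameter equals
$\Lres$ for quadratics. Accelerated asynchronous methods are analyzed by
\citet{CT18} and \citet{HFY19}. To our knowledge, none of these results gives
linear speedup beyond order $n^{1/2}$ over the class with bounded $\Lambda$.

\emph{Synchronous minibatch methods} update $P$ random coordinates at once
\citep{Bradley11,RT16,FR15,HR19}. Suppose that the Hessians are dominated by one
matrix with diagonal at most $\Lmax$ and norm $L$. Then their speedup is linear
up to $P$ of order $n\Lmax/L$. This is better than our bound when $L$ is small,
but it is only $n^{1/2}/\Lambda$ when $L$ is of order $\sqrt n\Lres$. The
accelerated full-gradient method needs as few rounds as ours, but it evaluates
$n$ derivatives in each of them.

\emph{Recursive preconditioning} alternates acceleration with sparsification to
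solve linear systems \citep{ST14}. The closest relative of our recursion is
that of \citet{DS25}, who use a chain of smaller and more regularized sketches
to obtain fast sequential solvers. In that setting the matrix is fixed, so it
cannot depend on the sample. Our acceleration step is the accelerated proximal
point method \citep{Guler92,LMH15}, with a bound on the step lengths of the
kind used by \citet{MS13}. Our rescaled block subproblem resembles the local
subproblem of \citet{Ma15}. We analyze it by a leave-one-out argument in the
style of \citet{BE02}.

The \emph{masking argument} borrows from statistics and privacy. Bounding the
effect of adaptivity by information is due to \citet{RZ16} and \citet{XR17}.
The Jacobian computation for a perturbed minimizer follows the analysis of
objective perturbation by \citet{CMS11}. Revealing Gaussian noise gradually is
familiar from stochastic localization \citep{Eldan13}. Norms of random
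submatrices were bounded in terms of column norms by \citet{RV07}.

\emph{Lower bounds for parallel optimization} begin with \citet{Nem94}; see
also \citet{DG20}. We use Nemirovski's chain of hidden linear functions,
together with a simple version of the wall of \citet{Bubeck19}. The additional
task here is to keep both $\Lmax$ and $\Lres$ small.

\section{Algorithm}\label{sec:alg}

In this section and in Appendix~\ref{app:upper}, we divide $f$ by $\Lmax$, so
that $\Lmax=1$ and $\Lres=\Lambda$.

\paragraph{Subproblems.}
A \emph{subproblem of modulus $\lambda$} is a triple $(U,y,\psi)$. Here $U$ is a
set of coordinates, $y\in\R^n$, and $\psi(w)=\sum_{i\in U}\psi_i(w_i)$. Up to a
constant, each $\psi_i(s)$ is $\frac\lambda2(s-c_i)^2$ plus the indicator
function of a nonempty closed interval. For a \emph{shift} $\xi\in\R^U$ and a
vector $u\in\R^U$, define
\[
\ws(\xi):=\arg\min_{w\in\R^U}\ f(y+\xi+w)+\psi(w),\qquad
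\Pi_\psi(u):=\arg\min_{w\in\R^U}\ \langle u,w\rangle+\psi(w).
\]
The map $\Pi_\psi$ clips each $c_i-u_i/\lambda$ to its interval. Each of its
components is therefore nonincreasing and $(1/\lambda)$-Lipschitz. The point
$\ws(\xi)$ is the unique solution of $w=\Pi_\psi(\nabla_Uf(y+\xi+w))$.

\paragraph{Acceleration.}
For a closed convex function $\Phi$ and $\gamma>0$, the \emph{proximal step} at
$a$ is
\begin{equation}\label{eq:prox}
h(a):=\arg\min_h\ \Phi(a+h)+\tfrac\gamma2\|h\|^2 .
\end{equation}
Algorithm~\ref{alg:accel} minimizes $\Phi$ using estimates of these steps.

\begin{algorithm}[ht]
\caption{$w_T=\Accel(w_0,T)$}\label{alg:accel}
\begin{algorithmic}[1]
\STATE $z_0\leftarrow w_0$;
\FOR{$t=1,\dots,T$}
\STATE $\theta_t\leftarrow2/(t+1)$; \quad
$a_t\leftarrow(1-\theta_t)w_{t-1}+\theta_tz_{t-1}$;
\STATE obtain an estimate $\hat h_t$ of $h(a_t)$;
\STATE $w_t\leftarrow a_t+\hat h_t/2$; \quad
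$z_t\leftarrow z_{t-1}+\hat h_t/(2\theta_t)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The recursion.}
Set
\begin{equation}\label{eq:params}
K:=\big\lceil e^{\sqrt{\ln n\,\ln\ln n}}\big\rceil,\qquad T:=48K,\qquad
\lambda_j:=(18T)^2K^j,\qquad m:=\lceil20\log_2n\rceil,
\end{equation}
and let $d$ be the least integer with $K^d\ge\sqrt n$. Note that $2\le K\le n$
and $d\ge1$. At level $j$, Algorithm~\ref{alg:solve} receives a subproblem of
modulus $\lambda_j$ and a noise level $\sigma$. It draws a shift
$\xi\sim\Nor_U(\sigma^2)$ and returns it with an accurate approximation of
$\ws(\xi)$.

\begin{algorithm}[ht]
\caption{$(\xi,w)=\Solve_j(U,y,\psi,\sigma)$}\label{alg:solve}
\begin{algorithmic}[1]
\STATE With $\sigma_p:=2^{-p}\sigma$ and $\eta_0:=0$, draw independent
increments $\eta_p-\eta_{p-1}\sim\Nor_U(\sigma_{p-1}^2-\sigma_p^2)$ for
$p=1,\dots,m$, and $\xi-\eta_m\sim\Nor_U(\sigma_m^2)$;
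\IF{$j=d$}
\STATE from $w=0$, take $\lceil m(1+|U|/\lambda_d)\rceil$ proximal gradient
steps of length $1/|U|$ on $f(y+\xi+\cdot)+\psi$, and {\bf return} $(\xi,w)$;
\label{line:base}
\ENDIF
\STATE $w\leftarrow0$; \ for $p=1,\dots,m$, set
$w\leftarrow\Pi_\psi(\nabla_Uf(y+\eta_p+w))$; \label{line:short}
\STATE {\bf if} $\|w-\Pi_\psi(\nabla_Uf(y+\xi+w))\|\le\sigma n^{-4}$
{\bf then return} $(\xi,w)$; \label{line:test}
\STATE $w\leftarrow0$;
\FOR{phase $p=1,\dots,m$}
\STATE $w\leftarrow\Accel(w,T)$, computing the estimate $\hat h$ at a point $a$
as follows:
\STATE \qquad $\varphi(h)\leftarrow\psi(a+h)+\frac12(K^2-1)\lambda_j\|h\|^2$;
\STATE \qquad put each element of $U$ into $V$ independently with probability
$1/K$;
\STATE \qquad draw $\zeta\sim\Nor_{U\setminus V}(\sigma_p^2)$; \quad
$y'\leftarrow y+\eta_p+a+\zeta$; \quad
$\psi'(z)\leftarrow K\sum_{i\in V}\varphi_i(z_i/K)$;
\STATE \qquad $(\xi',z)\leftarrow\Solve_{j+1}(V,y',\psi',\sigma_p)$;
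\STATE \qquad $\hat h\leftarrow\Pi_\varphi(\nabla_Uf(y'+\xi'+z))$;
\label{line:lift}
\ENDFOR
\STATE {\bf return} $(\xi,w)$.
\end{algorithmic}
\end{algorithm}

Line~\ref{line:short} tries a cheap fixed-point iteration, and the call
recurses only if the test in line~\ref{line:test} fails. In the recursion,
$\varphi$ has modulus $K^2\lambda_j$, so $\psi'$ has modulus $\lambda_{j+1}$. The
sampled coordinates move $K$ times as far as they would in the full proximal
step, and in this way they stand in for the others. Line~\ref{line:lift}
recovers a step in all of $U$ from one round of derivatives. The vector
$\zeta+\xi'$ is a fresh copy of the unused part $\xi-\eta_p$ of the shift, and
its law does not depend on $V$. Apart from derivatives, a call needs only
componentwise operations on $\R^U$ and one norm. A call with $U=\emptyset$
returns zero.

\paragraph{The complete method.}
\MSCD\ applies \Accel\ from $x_0$ to the sum of $f$ and the indicator function
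of $\Omega$, with $\gamma=\lambda_0$. It computes each proximal step by repeated
\emph{refinement}, starting from $\hat h=0$. Let $\varphi(h)$ be
$\frac{\lambda_0}2\|h\|^2$ plus the indicator function of $\Omega-a$. Given a
number $B\ge\rms{\hat h-h(a)}$, one refinement is
\begin{equation}\label{eq:refine}
(\xi,w)\leftarrow\Solve_0\big(\{1,\dots,n\},\,a+\hat h,\,
\varphi(\hat h+\cdot),\,B/\sqrt n\big),\qquad
\hat h\leftarrow\hat h+w,\qquad B\leftarrow B/2 .
\end{equation}
Under \eqref{eq:qg}, \Accel\ is restarted periodically. A final projected
gradient step produces a feasible point. The iteration counts are given in the
proof of Theorem~\ref{thm:upper}.

\section{Unconstrained and Constrained Smooth Convex Cases}\label{sec:upper}

One theorem covers both kinds of feasible set, and both the linear and the
sublinear rate. Its proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
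Suppose that Assumption~\ref{ass} holds, and let $0<\epsilon\le\Lmax R_0^2$. If
\eqref{eq:qg} holds with a known $l>0$, let $\kappa=\max\{1,\Lmax/l\}$ and
\[
\Gamma:=\sqrt\kappa\,\ln(2\kappa)\,\ln\frac{2\Lmax R_0^2}{\epsilon}.
\]
For general convex $f$, let
\[
\Gamma:=\sqrt{\frac{\Lmax R_0^2}{\epsilon}}\ \ln\frac{2\Lmax R_0^2}{\epsilon}.
\]
In either case \MSCD\ returns $x\in\Omega$ with $\E f(x)-f^*\le\epsilon$. In
expectation it uses at most
\[
\omega_n\,n\,\Gamma\ \text{ partial derivatives}\qquad\text{and}\qquad
\omega_n\,n^{1/4}\Lambda^{1/2}\,\Gamma\ \text{ rounds},
\]
where $\omega_n=\exp(C\sqrt{\ln n\,\ln\ln n})=n^{o(1)}$.
\end{theorem}

The number of rounds has a simple explanation. Ignoring factors $n^{o(1)}$,
level $j$ contains $K^j$ subproblems, each with $n/K^j$ variables and modulus
$K^j$. We prove that their Hessian blocks have norm about $\Lambda\sqrt n/K^j$,
in a suitable average sense. The fixed-point iteration succeeds once the
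modulus exceeds this norm. That happens when $K^j$ reaches
$n^{1/4}\Lambda^{1/2}$.

A round of $b$ derivatives takes time at most $b/P+1$, which gives the
following bound on running time.

\begin{corollary}\label{cor:time}
Under the conditions of Theorem~\ref{thm:upper}, suppose that
\begin{equation}\label{eq:P}
P\le n^{3/4}\sqrt{\Lmax/\Lres}.
\end{equation}
Then the expected time of \MSCD\ on $P$ processors is at most
$2\omega_n\,n\Gamma/P$.
\end{corollary}

Up to logarithms, $n\Gamma$ is the serial cost of accelerated coordinate
descent. The right-hand side of \eqref{eq:P} exceeds the unconstrained bound of
\citet{Liu15} by the factor $n^{1/4}\Lambda^{1/2}$, and their constrained bound
by the factor $n^{1/2}$. It is never less than $n^{1/2}$, even when
$\Lambda=\sqrt n$.

A high-probability statement follows from Markov's inequality. If the method is
run with target $\epsilon\eta$, where $\eta\in(0,1)$, then
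$f(x)-f^*\le\epsilon$ with probability at least $1-\eta$.

\section{Limit on the Speedup}\label{sec:lower}

The next theorem shows that \eqref{eq:P} is essentially optimal for
$\Lambda\le n^{1/6}$. It allows whole gradients to be evaluated at arbitrary
points. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For each $c\ge1$ there is $c'>0$ with the following property. Let $n\ge16$ and
$1\le\Lambda\le n^{1/6}$, and let
\[
k:=\big\lfloor c'\,n^{1/4}\sqrt{\Lambda/\ln n}\big\rfloor .
\]
There is a random function $f$ with $\nabla^2f\succeq I$ that satisfies
Assumption~\ref{ass} with $\Omega=\R^n$, $x_0=0$, $\Lmax=2$ and
$\Lres=2\Lambda$, for which the following holds. If a randomized algorithm
accesses $f$ through fewer than $k$ rounds, each of at most $n^c$ gradient
evaluations, then with probability at least $1-1/n$ its output $x$ satisfies
\[
f(x)-f^*\ge0.9\,(f(x_0)-f^*).
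\]
\end{theorem}

On these functions, $2n$ steps of serial stochastic coordinate descent reduce
the expected gap by a factor of $e$ \citep{Nesterov12}. Hence no algorithm on
polynomially many processors has speedup above
$O(n^{3/4}\sqrt{\ln n/\Lambda})$ on them. This includes asynchronous
algorithms, since one of their possible executions has all processors running
in lockstep. For bounded $\Lambda$, Corollary~\ref{cor:time} and
Theorem~\ref{thm:lower} identify the processor exponent as $3/4$.

\section{Extension}\label{sec:ext}

The upper bound can also be expressed in terms of a delay parameter, as in
\citet{Liu15}. Suppose that at most $\tau\ge1$ other evaluations finish during
any one evaluation, and measure time by the number of finished evaluations.
Each processor repeatedly claims a derivative of the current round. If none is
left, it makes a dummy evaluation.

A round of $b$ derivatives then lasts at most $b+2\tau+1$ evaluations. At most
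$\tau+1$ old evaluations are in progress when the round starts, and at most
$\tau$ new dummy evaluations finish before its last derivative does. By
Theorem~\ref{thm:upper}, the expected total is $O(\omega_nn\Gamma)$ for all
$\tau\le n^{3/4}/\Lambda^{1/2}$. The output does not depend on timing, so the
delays may depend on the coordinates and on the data. Unlike \ASCD, the method
still waits for the end of each round.

\section{Conclusion}\label{sec:concl}

For smooth convex functions on $\R^n$ with $\Lambda\le n^{1/6}$, the number of
processors on which coordinate methods can guarantee near-linear speedup is
$n^{3/4\pm o(1)}/\Lambda^{1/2}$. Separable constraints do not reduce it when
derivatives may be evaluated outside the feasible set. This is a complexity
result: the factor $\omega_n$ is large, and we make no claim about practical
performance. We do not determine the exact threshold for $\Lambda>n^{1/6}$. We
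also leave open whether the same count is attainable with feasible evaluation
points only, or without synchronization.

\appendix

\section{Proofs for the Upper Bound}\label{app:upper}

Recall that $\Lmax=1$, so $\|\nabla^2f\|\le\Lambda\sqrt n\le n$. We write
$\KL(X\,\|\,\pi)$ for the relative entropy of the law of $X$ with respect to
$\pi$. We use its chain rule, its convexity, the data processing inequality, and
the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E\,\phi(X)\le\KL(X\,\|\,\pi)+\ln\textstyle\int e^{\phi}\,d\pi .
\end{equation}

\subsection{Preliminary lemmas}

In the first three lemmas, $(U,y,\psi)$ is a fixed subproblem of modulus
$\lambda$, and $g(w):=f(y+w)$ for $w\in\R^U$.

\begin{lemma}\label{lem:shift}
Let $\zeta\sim\Nor_U(\sigma^2)$. For fixed $w,\eta\in\R^U$,
\[
0\le\E g(w+\zeta)-g(w)\le\tfrac12|U|\sigma^2,\qquad
\E\|\ws(\eta+\zeta)-\ws(\eta)\|^2\le|U|\sigma^2/\lambda .
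\]
\end{lemma}
\begin{proof}
Add the components of $\zeta$ one at a time. Each has mean zero, and the second
derivative along its coordinate lies in $[0,1]$. This gives the first claim.

For the second claim, absorb $\eta$ into $y$. Let $w_0=\ws(0)$,
$w_1=\ws(\zeta)$ and $u=\nabla g(w_0)$, so that $-u\in\partial\psi(w_0)$. By the
optimality of $w_1$, the convexity of $g$ and the strong convexity of $\psi$,
\[
g(w_0+\zeta)+\psi(w_0)\ge g(w_1+\zeta)+\psi(w_1)
\ge g(w_0)+\psi(w_0)+\langle u,\zeta\rangle+\tfrac\lambda2\|w_1-w_0\|^2 .
\]
Take expectations and use the first claim.
\end{proof}

\begin{lemma}\label{lem:sample}
Suppose that $\lambda':=\lambda/K\ge2$. Let $V$ contain each element of $U$
independently with probability $1/K$. Let $z^V$ minimize
$g(z)+K\sum_{i\in V}\psi_i(z_i/K)$ over $\R^V$, and let
$w^V:=\Pi_\psi(\nabla g(z^V))$. Then, with $w=\ws(0)$,
\[
\rms{w^V-w}\le3\|w\|/\sqrt{\lambda'},\qquad \rms{z^V}\le2\sqrt K\,\|w\| .
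\]
\end{lemma}
\begin{proof}
Put $u^V=\nabla g(z^V)$ and $u=\nabla g(w)$. The optimality conditions give
$w=\Pi_\psi(u)$ and $z^V_i=Kw^V_i$ for $i\in V$. For a given $i$, let the
superscripts $+$ and $-$ stand for the sets $V\cup\{i\}$ and $V\setminus\{i\}$.
We first show that
\begin{equation}\label{eq:loo}
|u_i^+-u_i^-|\le K|w_i^+| .
\end{equation}
Let $s=z^+-z^-$. Then $u^+-u^-=Hs$, where $H$ is an average of Hessians of $g$.
For $k\in V\setminus\{i\}$ we have $(Hs)_ks_k\le0$, because $\Pi_\psi$ is
nonincreasing. Hence $s^THs\le(Hs)_is_i$. By the Cauchy--Schwarz inequality,
$(Hs)_i^2\le H_{ii}\,s^THs\le(Hs)_is_i$. Since $s_i=Kw_i^+$, this proves
\eqref{eq:loo}.

Next, the monotonicity of $\nabla g$ gives
\[
0\le\langle u^V-u,z^V-w\rangle
=K\sum_{i\in V}(u_i^V-u_i)(w_i^V-w_i)
+\sum_{i\in U}(u_i^V-u_i)\,w_i\,(K\mathbf 1_{i\in V}-1).
\]
Let $A^2=\sum_{i\in U}\E(w_i^+-w_i)^2$ and $B^2=\sum_{i\in U}\E(w_i^+)^2$, so
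that $B\le A+\|w\|$. Since $(u_i^V-u_i)(w_i^V-w_i)\le-\lambda(w_i^V-w_i)^2$, the
first term has expectation at most $-\lambda A^2$. The second term has
expectation $(1-1/K)\sum_iw_i\,\E(u_i^+-u_i^-)$, which is at most $K\|w\|B$ by
\eqref{eq:loo}. Thus $\lambda'A^2\le\|w\|(A+\|w\|)$. As $\lambda'\ge2$, this
forces $A\le\|w\|$. It follows that $B\le2\|w\|$ and
$A\le\|w\|\sqrt{2/\lambda'}$.

By \eqref{eq:loo} again, $|w_i^V-w_i^+|\le|w_i^+|/\lambda'$. Therefore
$\rms{w^V-w}\le A+B/\lambda'\le3\|w\|/\sqrt{\lambda'}$. Finally,
$\E\|z^V\|^2=KB^2$.
\end{proof}

The next lemma says that solving a shifted subproblem exactly leaves the shift
close to Gaussian.

\begin{lemma}\label{lem:jac}
If $\eta\sim\Nor_U(\sigma^2)$, then
\[
\KL\big(\eta+\ws(\eta)\,\|\,\Nor_U(\sigma^2)\big)
\le\frac{\E\|\ws(\eta)\|^2}{2\sigma^2}+\frac{|U|}{\lambda}.
\]
\end{lemma}
\begin{proof}
The map $\Theta(\eta)=\eta+\ws(\eta)$ is Lipschitz, because $\ws$ is
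$(n/\lambda)$-Lipschitz. By the fixed-point characterization of $\ws$, it is a
bijection with Lipschitz inverse $x\mapsto x-\Pi_\psi(\nabla g(x))$. Almost
everywhere, the Jacobian of the inverse is $I+DH$, where $H=\nabla^2g(x)$ and
$D$ is diagonal with entries in $[0,1/\lambda]$. The eigenvalues of $DH$ are
those of $D^{1/2}HD^{1/2}$. They are nonnegative and sum to at most
$|U|/\lambda$. By the change of variables formula, the relative entropy equals
\[
\frac{\E\|\ws(\eta)\|^2}{2\sigma^2}
+\frac{\E\langle\eta,\ws(\eta)\rangle}{\sigma^2}+\E\ln\det(I+DH).
\]
The last term is at most $|U|/\lambda$. By Gaussian integration by parts, the
middle term equals $\E\,\mathrm{tr}\big((I+DH)^{-1}-I\big)$, which is
nonpositive.
\end{proof}

We use the matrix Chernoff inequality in the following form
\citep[Section~5]{Tropp12}. Let $Y_i$ be independent positive semidefinite
matrices of order at most $n$ and norm at most $\beta$, and let
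$\mu=\|\sum_i\E Y_i\|$. Then
$\Prob(\|\sum_iY_i\|\ge u)\le n\exp(((e-1)\mu-u)/\beta)$.

\begin{lemma}\label{lem:block}
Let $H\succeq0$ be a fixed matrix of order at most $n$ whose columns have norm
at most $\Lambda$. Let $V$ contain each index independently with probability
$1/K$, and let $H_V$ be the corresponding principal submatrix. Then
\[
Y:=\frac{(\|H_V\|-2\|H\|/K)_+^2}{4\Lambda^2}\qquad\text{satisfies}\qquad
\E\,e^{Y/2}\le2\sqrt n .
\]
\end{lemma}
\begin{proof}
Fix $s\ge0$ and let $\vartheta=\Lambda\sqrt{s+\ln n}$. Let $G$ be the part of the
spectral decomposition of $H$ with eigenvalues above $\vartheta$. Then
$\|H-G\|\le\vartheta$ and $G\preceq H^2/\vartheta$. The vectors $b_i=G^{1/2}e_i$
therefore satisfy $\|b_i\|^2\le\Lambda^2/\vartheta$. We have
$\|G_V\|=\|\sum_{i\in V}b_ib_i^T\|$, and this sum has mean $G/K$. By the matrix
Chernoff inequality, $\|G_V\|\le2\|H\|/K+\vartheta$ with probability at least
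$1-e^{-s}$. Hence $\Prob(Y>s+\ln n)\le e^{-s}$ for all $s\ge0$, and integration
gives the claim.
\end{proof}

For the step \eqref{eq:prox}, define the normalized Moreau envelope
\[
M(a):=\big(\Phi(a+h(a))+\tfrac\gamma2\|h(a)\|^2-\min\Phi\big)/\gamma .
\]
It is convex and nonnegative, and its gradient $-h$ is $1$-Lipschitz. If
$\Phi-\min\Phi\ge\frac\lambda2\dist(\cdot,\arg\min\Phi)^2$, then
\begin{equation}\label{eq:growth}
\dist(a,\arg\min\Phi)^2\le2(1+\gamma/\lambda)\,M(a).
\end{equation}
In the next lemma, $T$ is any positive integer, and $\Phi$, $w_0$ and $w^*$ may
be random.

\begin{lemma}\label{lem:accel}
Let $w^*$ minimize $\Phi$, and let $G_t:=\rms{h(a_t)}$ in
Algorithm~\ref{alg:accel}. Suppose that $\rms{w_0-w^*}\le R$ and
\begin{equation}\label{eq:inexact}
\rms{\hat h_t-h(a_t)}\le\frac{G_t}{6T}+\frac R{T^2},\qquad t=1,\dots,T .
\end{equation}
Then $\rms{a_t-w^*}\le4R$ and $\rms{w_t-w^*}\le4R$ for all $t$, and
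\[
G_t\le12R,\qquad \sum_{t=1}^Tt^2G_t^2\le CR^2,\qquad
\E M(w_T)\le\frac{64R^2}{T^2}.
\]
The bound $G_t\le12R$ requires \eqref{eq:inexact} only for the iterations before
$t$.
\end{lemma}
\begin{proof}
Let $Q_0=\|w_0-w^*\|^2$ and $Q_t=M(w_t)/\theta_t^2+\|z_t-w^*\|^2$ for $t\ge1$.
Let $\bar Q_t$ be the value that $Q_t$ would have if $\hat h_t$ were equal to
$h=h(a_t)$. Smoothness gives $M(a_t+h/2)\le M(a_t)-\frac38\|h\|^2$. Convexity
and the identity
$\theta_t(z_{t-1}-w^*)=(1-\theta_t)(a_t-w_{t-1})+\theta_t(a_t-w^*)$ give
\[
\theta_t\langle h,z_{t-1}-w^*\rangle\le(1-\theta_t)M(w_{t-1})-M(a_t).
\]
The number $(1-\theta_t)/\theta_t^2$ vanishes for $t=1$ and is at most
$1/\theta_{t-1}^2$ for $t>1$. Expanding $\|z_{t-1}+h/(2\theta_t)-w^*\|^2$, we
obtain
\[
\bar Q_t\le Q_{t-1}-\|h\|^2/(8\theta_t^2).
\]
Since $\|\nabla M\|^2\le2M$, the function $\sqrt M$ is $2^{-1/2}$-Lipschitz.
Hence $\sqrt{Q_t}\le\sqrt{\bar Q_t}+\|\hat h_t-h\|/\theta_t$. With
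$Y_t=(\E Q_t)^{1/2}$, it follows that $G_t\le3\theta_tY_{t-1}$ and
\begin{equation}\label{eq:Y}
Y_t\le\Big(Y_{t-1}^2-\frac{G_t^2}{8\theta_t^2}\Big)^{1/2}
+\frac{Y_{t-1}}{2T}+\frac RT .
\end{equation}
By induction, $Y_t\le R+3Rt/T\le4R$. This gives the bounds on $G_t$ and
$\E M(w_T)$. The last two terms of \eqref{eq:Y} sum to at most $3R/T$, so
squaring and summing gives $\sum_tG_t^2/(8\theta_t^2)\le34R^2$. Finally,
$w_t=(1-\theta_t)w_{t-1}+\theta_tz_t$. Thus $a_t$ and $w_t$ are convex
combinations of $z_0,\dots,z_t$ with deterministic weights, which gives the
remaining bounds.
\end{proof}

\subsection{The recursion tree}

Consider a call of $\Solve_0$ with $U=\{1,\dots,n\}$, a deterministic $\sigma$,
and possibly random $y$ and $\psi$. For the analysis, let every call of level
$j<d$ carry out its $m$ phases even when its test succeeds. In that case it
discards their result and returns the same output as before. The calls now form
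a complete tree of depth $d$, in which each internal node has $mT$ children. A
node other than the root is executed by the real algorithm only if the test of
its parent fails.

Each node has a deterministic noise level $\sigma$ and a random input
$(U,y,\psi)$. At level $j$ we have $\E|U|=nK^{-j}$. Unless a conditioning is
shown, expectations are over all the randomness. Define the \emph{radius} of a
node of level $j$ to be the number
\[
r:=D_j+\rms{\ws(\xi)}/\sigma,\qquad\text{where }D_j:=\sqrt n\,K^{-j}.
\]
We have $D_j>1$ for $j<d$, and $(\E|U|/\lambda_j)^{1/2}=D_j/(18T)$. Since
$\xi-\eta_p\sim\Nor_U(\sigma_p^2)$ given the input and $\eta_p$,
Lemma~\ref{lem:shift} yields
\begin{equation}\label{eq:drift}
\rms{\ws(\eta_p)-\ws(\xi)}\le\sigma_pD_j,\qquad \rms{\ws(\eta_p)}\le\sigma r .
\end{equation}
In this subsection we assume that the root has radius at most $3\sqrt n$.

\begin{lemma}\label{lem:tree}
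Every node has $r\le n^{14}$, and its output satisfies
$\rms{w-\ws(\xi)}\le\sigma n^{-2}$. At a node of level $j<d$, each point $a$ used
in phase $p$ satisfies
\begin{equation}\label{eq:near}
\rms{a-\ws(\eta_p)}\le32\,\sigma_pr .
\end{equation}
The average of $\sqrt{r'}$ over the radii $r'$ of its children is at most
$C\sqrt{r/K}$.
\end{lemma}
\begin{proof}
Let $\bar r_j=3\sqrt n\,(200\sqrt K)^j$. Since $K^d\le n^{3/2}$ and
$200\le K^8$, we have $\bar r_j\le n^{14}$. We prove by downward induction on
$j$ that the claims hold throughout the subtree of any level-$j$ node with
$r\le\bar r_j$. For such a node, the choice of $m$ gives
\begin{equation}\label{eq:small}
3\sigma_mr\le\sigma n^{-11/2}.
\end{equation}
For $j=d$, \eqref{eq:block} shows that each step of line~\ref{line:base}
multiplies the distance to $\ws(\xi)$ by at most $|U|/(|U|+\lambda_d)$. The
final error is thus at most $2^{-m}\|\ws(\xi)\|$, and \eqref{eq:small} applies.

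Now let $j<d$. Phase $p$ runs \Accel\ on $\Phi=f(y+\eta_p+\cdot)+\psi$ with
$\gamma=(K^2-1)\lambda_j$. We check, in order of $p$ and $t$, that the
hypotheses of Lemma~\ref{lem:accel} hold with $w^*=\ws(\eta_p)$ and
$R=8\sigma_pr$.

\emph{Starting points.} For $p=1$ the required bound follows from
\eqref{eq:drift}. Suppose that the lemma applies to phase $p$. By
\eqref{eq:growth} and $T=48K$, the result $w$ of that phase satisfies
$\rms{w-\ws(\eta_p)}\le R/4=2\sigma_pr$. By \eqref{eq:drift}, we then have
$\rms{w-\ws(\xi)}\le3\sigma_pr$ and
$\rms{w-\ws(\eta_{p+1})}\le8\sigma_{p+1}r$.

\emph{Proximal steps.} Consider iteration $t$. The vector $\zeta+\xi'$ has law
$\Nor_U(\sigma_p^2)$ given $V$ and the earlier history. Let $h'$ minimize
$f(y+\eta_p+a_t+\zeta+\xi'+h)+\varphi(h)$ over $h\in\R^U$. By
Lemma~\ref{lem:shift},
\[
\rms{h'-h(a_t)}\le\nu:=\frac{\sigma_pD_j}{18TK}=\frac{8\sigma_pD_j}{3T^2}.
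\]
Condition on the history and on $\zeta+\xi'$, and apply Lemma~\ref{lem:sample}
with $\lambda'=\lambda_{j+1}$. The vector $z^V$ of that lemma is the exact
solution of the child's shifted subproblem. The radius of the child therefore
satisfies
\begin{equation}\label{eq:child}
r'\le D_{j+1}+2\sqrt K\,(G_t+\nu)/\sigma_p
\le2D_{j+1}+2\sqrt K\,G_t/\sigma_p .
\end{equation}
The bound $G_t\le12R$ is already available, so
$r'\le200\sqrt K\,r\le\bar r_{j+1}$. By the induction hypothesis,
$\rms{z-z^V}\le\sigma_pn^{-2}$. Using $z$ in place of $z^V$ in
line~\ref{line:lift} thus changes $\hat h_t$ by at most
$\sigma_p/(nK^2\lambda_j)\le\nu$ in the norm $\rms{\cdot}$. Since
$3/\sqrt{\lambda_{j+1}}\le1/(6T)$, Lemma~\ref{lem:sample} gives
\[
\rms{\hat h_t-h(a_t)}\le\frac{G_t+\nu}{6T}+2\nu\le\frac{G_t}{6T}+\frac R{T^2},
\]
which is \eqref{eq:inexact}.

\emph{Conclusions.} Lemma~\ref{lem:accel} now gives \eqref{eq:near}. By
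H\"older's inequality, it also gives
\[
\frac1T\sum_{t=1}^T\sqrt{G_t}
\le\frac1T\Big(\sum_tt^2G_t^2\Big)^{1/4}\Big(\sum_tt^{-2/3}\Big)^{3/4}
\le C\sqrt{\sigma_pr}\;T^{-3/4}.
\]
Together with \eqref{eq:child} and $D_{j+1}\le r/K$, this bounds the average of
$\sqrt{r'}$ as claimed.

It remains to bound the error of the output. For $w\in\R^U$, let
$w^+=\Pi_\psi(\nabla_Uf(y+\xi+w))$. The map $w\mapsto w^+$ is
$(n/\lambda_j)$-Lipschitz and fixes $\ws(\xi)$. Also,
$\nabla_Uf(y+\xi+w^+)-\nabla_Uf(y+\xi+w)$ is a subgradient of the shifted
objective at $w^+$, so $\|w^+-\ws(\xi)\|\le(n/\lambda_j)\|w^+-w\|$. As
$1+n/\lambda_j\le n$, these two facts give
\begin{equation}\label{eq:resid}
\|w-w^+\|\le n\|w-\ws(\xi)\|,\qquad \|w-\ws(\xi)\|\le n\|w-w^+\| .
\end{equation}
A point that passes the test therefore has error at most $\sigma n^{-3}$. The
result of the last phase has error at most $3\sigma_mr$ in the norm
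$\rms{\cdot}$. By \eqref{eq:small}, the sum of these bounds is at most
$\sigma n^{-2}$.
\end{proof}

We now come to the masking argument.

\begin{lemma}\label{lem:mask}
Fix a node of level $j<d$ and an index $1\le p\le m$. Let $r_0,\dots,r_j$ be the
radii on the path from the root to this node. Let $a\in\R^U$ be any function of
the node's input and $\eta_1,\dots,\eta_p$ that satisfies \eqref{eq:near}. Draw
a fresh $\zeta\sim\Nor_U(\sigma_p^2)$ and set $X:=y+\eta_p+a+\zeta$. Then
\[
\rms{\nabla^2_Uf(X)}\le N:=C^d\Lambda\sqrt{\ln n}\ \sum_{i=0}^jK^{i-j}r_i .
\]
\end{lemma}
\begin{proof}
For $i\le j$, let $\mathcal I_i=(U_i,y^{(i)},\psi^{(i)})$ be the input of the
level-$i$ node on the path, and let $s_i$ be its noise level. Put
$s_{j+1}=\sigma_p$. The vector $X-y^{(i)}$ lies in $\R^{U_i}$. It is a function
of $\mathcal I_i$ and of randomness drawn after that node is called. Define
\[
J_i:=\E\,\KL\big(X-y^{(i)}\mid\mathcal I_i\ \big\|\ \Nor_{U_i}(s_i^2)\big),
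\qquad J_{j+1}:=0 .
\]

\emph{Step 1: a bound on $J_i$.} Fix $i\le j$. If $i<j$, let $\eta$, $a$ and
$\zeta$ be the vectors with which the level-$i$ node forms
$y^{(i+1)}=y^{(i)}+\eta+a+\zeta$, and put $\Xi=\zeta+X-y^{(i+1)}$. If $i=j$, take
$\eta=\eta_p$, take $a$ from the statement, and put $\Xi=\zeta$. In both cases
\[
X-y^{(i)}=\big(\eta+\ws(\eta)\big)+(b+\Xi),\qquad b:=a-\ws(\eta),
\]
where $\ws$ refers to the level-$i$ subproblem. Given $\mathcal I_i$, the vector
$\eta$ has law $\Nor_{U_i}(s_i^2-s_{i+1}^2)$, and $s_{i+1}\le s_i/2$.

Let $\mathcal G$ consist of $\mathcal I_i$ and the node's partial shifts up to
$\eta$. If $i<j$, also include all the randomness used for its earlier children.
Then $\eta$, $a$ and $b$ are determined by $\mathcal G$. Write
$\pi=\Nor_{U_i}(s_{i+1}^2)$.

Suppose that $i<j$, and condition on $\mathcal G$ and $U_{i+1}$. The part of
$\Xi$ outside $U_{i+1}$ is $\zeta$, whose law is exactly the corresponding
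marginal of $\pi$. Given also $\zeta$, the part inside $U_{i+1}$ has the law of
$X-y^{(i+1)}$ given $\mathcal I_{i+1}$. The chain rule yields
\begin{equation}\label{eq:info}
\E\,\KL(\Xi\mid\mathcal G,U_{i+1}\,\|\,\pi)=J_{i+1}.
\end{equation}
By convexity, $\E\,\KL(\Xi\mid\mathcal G\,\|\,\pi)\le J_{i+1}$. This last bound
also holds for $i=j$, where both sides vanish.

Conditionally on $\mathcal G$, a direct computation followed by \eqref{eq:dv}
gives
\[
\KL(b+\Xi\,\|\,\pi)=\KL(\Xi\,\|\,\pi)+\frac{\langle b,\E\,\Xi\rangle}{s_{i+1}^2}
+\frac{\|b\|^2}{2s_{i+1}^2}
\le2\,\KL(\Xi\,\|\,\pi)+\frac{\|b\|^2}{s_{i+1}^2}.
\]
Now condition only on $\mathcal I_i$. Compare the pair
$(\eta+\ws(\eta),\,b+\Xi)$ with a pair of independent vectors with laws
$\Nor_{U_i}(s_i^2-s_{i+1}^2)$ and $\pi$. The sum of the latter pair has law
$\Nor_{U_i}(s_i^2)$. By data processing, the chain rule, convexity and
Lemma~\ref{lem:jac},
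\[
J_i\le\frac{\E\|\ws(\eta)\|^2}{2(s_i^2-s_{i+1}^2)}+\frac{\E|U_i|}{\lambda_i}
+2J_{i+1}+\frac{\E\|b\|^2}{s_{i+1}^2}
\le2J_{i+1}+Cr_i^2 .
\]
The last step uses \eqref{eq:drift} and \eqref{eq:near}. Consequently
\begin{equation}\label{eq:J}
\sqrt{J_i}\le C^d\,(r_i+\dots+r_j).
\end{equation}

\emph{Step 2: from information to curvature.} Let
$N_i=\|\nabla^2_{U_i}f(X)\|$, and fix $i<j$. Given $\mathcal G$, the point $X$ is
a fixed translate of $\Xi$. Consider the reference law under which $U_{i+1}$ is
sampled as in the algorithm and $\Xi\sim\pi$ is independent of it. Under this
law, $\nabla^2_{U_i}f(X)$ is independent of $U_{i+1}$. Lemma~\ref{lem:block} then
bounds the mean of $e^{Y/2}$ by $2\sqrt n$, where
$Y=(N_{i+1}-2N_i/K)_+^2/(4\Lambda^2)$.

By \eqref{eq:info}, the true conditional law of $(U_{i+1},\Xi)$ has expected
relative entropy $J_{i+1}$ with respect to the reference law. Hence
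\eqref{eq:dv} gives $\E Y\le2J_{i+1}+\ln(4n)$ under the true law. It follows that
\[
\rms{N_{i+1}}\le\frac2K\rms{N_i}+2\Lambda\sqrt{2J_{i+1}+\ln(4n)} .
\]
We have $N_0\le\Lambda\sqrt n\le\Lambda r_0$, and $r_i>1$ for all $i\le j$.
Unrolling the recursion and inserting \eqref{eq:J} gives the claim.
\end{proof}

\begin{lemma}\label{lem:test}
A node of level $j<d$ fails its test with probability at most
$1/n+4m\sqrt{N/\lambda_j}$, with $N$ as in Lemma~\ref{lem:mask}.
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_j$ and $v_p=\ws(\eta_p)$ for $p\ge1$. Set $v_0=0$ and
$\varrho_0=0$, and define
\[
\varrho_p:=\varrho_{p-1}/4+\|v_p-v_{p-1}\|+4\sigma_p\sqrt{|U|/\lambda}.
\]
By \eqref{eq:drift} and induction, $\rms{\varrho_p}\le8\sigma_pr$. Let
$g_p(w)=f(y+\eta_p+w)$ on $\R^U$, and let $F_p(w)=\E_\zeta\,g_p(w+\zeta)$, where
$\zeta\sim\Nor_U(\sigma_p^2)$. Call $p$ \emph{good} if
$\|\nabla^2F_p\|\le\lambda/16$ on the ball of radius $2\varrho_p$ about $v_p$.

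Let $a$ be a measurable choice of maximizer of $\|\nabla^2F_p\|$ over this ball.
It satisfies the conditions of Lemma~\ref{lem:mask}, so
$\rms{\nabla^2F_p(a)}\le N$ by Jensen's inequality. Markov's inequality, applied
to $\|\nabla^2F_p(a)\|^{1/2}$, shows that $p$ fails to be good with probability
at most $4\sqrt{N/\lambda}$.

Suppose that $U\ne\emptyset$ and that $p$ is good. By Lemma~\ref{lem:shift},
$0\le F_p-g_p\le\lambda\varrho_p^2/32$. If $\|w-v_p\|\le\varrho_p$ and $e$ is a
unit vector, then the convexity of $g_p$ gives
\[
\varrho_p\langle\nabla g_p(w),e\rangle
\le F_p(w+\varrho_pe)-F_p(w)+\frac{\lambda\varrho_p^2}{32}
\le\varrho_p\langle\nabla F_p(w),e\rangle+\frac{\lambda\varrho_p^2}{16}.
\]
So $\|\nabla g_p(w)-\nabla F_p(w)\|\le\lambda\varrho_p/16$ for all such $w$, and
hence $\|\nabla g_p(w)-\nabla g_p(v_p)\|\le3\lambda\varrho_p/16$. Since
$v_p=\Pi_\psi(\nabla g_p(v_p))$, step $p$ of line~\ref{line:short} maps $w$ to
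within $\varrho_p/4$ of $v_p$.

If every $p$ is good, induction shows that the tested point lies within
$\varrho_m/4+\|v_m-\ws(\xi)\|$ of $\ws(\xi)$. This quantity has root mean square
at most $3\sigma_mr$. By \eqref{eq:small}, it exceeds $\sigma n^{-5}$ with
probability at most $1/n$. When it does not, the test succeeds by
\eqref{eq:resid}.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $\omega=K(C\ln n)^{d+4}$. In expectation, the call of $\Solve_0$ uses at most
$\omega n$ partial derivatives and at most $\omega\,n^{1/4}\Lambda^{1/2}$ rounds.
\end{lemma}
\begin{proof}
Level $j$ has $(mT)^j=(48m)^jK^j$ nodes. Apart from its recursive calls, a node
of level $j<d$ evaluates at most $(m+1+mT)|U|$ derivatives. At level $d$, the
size $|U|$ is binomial with mean at most $\sqrt n\le\lambda_d/6$, so a leaf
evaluates $O(mnK^{-d})$ derivatives in expectation. Summing over the complete
tree gives the first bound.

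For the second bound, average over the nodes of level $j<d$. By
Lemma~\ref{lem:tree}, the average of $\sqrt{r_i}$ is at most
$C^{i+1}K^{-i/2}n^{1/4}$. Since the square root is subadditive and
$\lambda_j\ge K^j$, the average of $\sqrt{N/\lambda_j}$ is at most
$C^d(\ln n)^{1/4}n^{1/4}\Lambda^{1/2}K^{-j}$. By Lemma~\ref{lem:test}, the
expected number of failed tests at level $j$ is then at most
\[
(C\ln n)^{d+1}\,n^{1/4}\Lambda^{1/2}.
\]
The root uses $m+1$ rounds to complete its test. Each failed test leads to $mT$
children. Charge each child for its execution of lines~\ref{line:short} and
\ref{line:test}, or of line~\ref{line:base}, and for one execution of
line~\ref{line:lift} by its parent. The charge is at most $2m+1$ rounds, except
that a leaf with $|U|>\lambda_d$ may use up to $mn$ more. By the Chernoff bound,
this event has probability at most $2^{-\lambda_d}\le1/(nK^d)$. Such leaves
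therefore contribute at most $(48m)^{d+1}$ rounds in expectation. Summing over
the $d\le C\ln n$ levels completes the proof.
\end{proof}

\subsection{The outer iteration}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In the refinement \eqref{eq:refine} we have $\ws(0)=h(a)-\hat h$. By
Lemma~\ref{lem:shift}, $\rms{\ws(\xi)-\ws(0)}\le B/\sqrt{\lambda_0}\le B/4$. The
root thus has radius at most $3\sqrt n$, so Lemmas~\ref{lem:tree} and
\ref{lem:cost} apply. The new error is at most $B/4+Bn^{-5/2}\le B/2$, as
required.

Consider a run of \Accel\ of length $T_0$ from a point $w_0$ with
$\rms{\dist(w_0,S)}\le R$. Let $w^*$ be the projection of $w_0$ onto $S$. At each
iteration, start from $B=12R$ and make $\lceil\log_2(12T_0^2)\rceil$
refinements. By induction on $t$ and Lemma~\ref{lem:accel}, the initial value of
$B$ is valid and \eqref{eq:inexact} holds. The run makes $O(T_0\ln(2T_0))$ calls
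of $\Solve_0$.

We also use the standard bound for a projected gradient step of length $1/n$. If
such a step takes $w\in\R^n$ to $x\in\Omega$, then
\begin{equation}\label{eq:pg}
f(x)\le f(x')+\tfrac n2\|w-x'\|^2\quad\text{for all }x'\in\Omega .
\end{equation}

Under \eqref{eq:qg}, take $T_0=\lceil48\sqrt{1+\lambda_0\kappa}\,\rceil$. By
Lemma~\ref{lem:accel} and \eqref{eq:growth}, one run reduces the bound $R$ to
$R/4$. Starting from $R=R_0$, make $\lceil\log_{16}(nR_0^2/\epsilon)\rceil$ runs
and then one projected gradient step. By \eqref{eq:pg}, the result satisfies
$\E f(x)-f^*\le\epsilon$.

For general convex $f$, make one run with
$T_0=\lceil\sqrt{128\lambda_0R_0^2/\epsilon}\,\rceil$, and call its result $w$.
The feasible point $x'=w+h(w)$ satisfies
$\E f(x')-f^*\le\lambda_0\E M(w)\le\epsilon/2$. We have
$\rms{h(w)}\le\rms{w-w^*}\le4R_0$, so $O(\ln(nR_0^2/\epsilon))$ refinements give
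$\rms{\hat h-h(w)}^2\le\epsilon/n$. By \eqref{eq:pg}, a projected gradient step
from $w+\hat h$ yields $\E f(x)-f^*\le\epsilon$.

In both cases there are $O(K\Gamma\ln^2n)$ calls of $\Solve_0$. By
Lemma~\ref{lem:cost}, the theorem holds with $K^2(C\ln n)^{d+6}$ in place of
$\omega_n$. By \eqref{eq:params}, $d\le1+\frac12\sqrt{\ln n/\ln\ln n}$. This
factor is therefore at most $\exp(C\sqrt{\ln n\,\ln\ln n})$.
\end{proof}

\section{Proofs for the Lower Bound}\label{app:lower}

We need a smooth maximum that ignores small arguments exactly and has a Hessian
of small trace. The gradient of the following function is known as an entmax map
\citep{PNM19}.

\begin{lemma}\label{lem:smax}
For $z\in\R^k$, $\delta>0$ and an integer $a\ge\max\{3,1+\ln k\}$, let
\[
\mu_{\delta,a}(z):=\min_{s\in\R}\ \Big\{s+\frac\delta a\sum_{j=1}^k
\Big(1+\frac{z_j-s}\delta\Big)_+^a\Big\}.
\]
This function is convex and twice continuously differentiable, and it lies
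between $\max_jz_j$ and $\max_jz_j+\delta$. Its gradient is a probability vector.
Its Hessian is $\mathrm{diag}(\alpha)-\alpha\alpha^T/\sum_j\alpha_j$ for some
$\alpha\ge0$ with $\sum_j\alpha_j\le ea/\delta$. If $z_i\le\max_jz_j-\delta$,
then the $i$th partial derivative vanishes, and deleting $z_i$ changes neither
the value nor the other partial derivatives.
\end{lemma}
\begin{proof}
Convexity follows by partial minimization. Put $b_j=(1+(z_j-s)/\delta)_+$. The
optimal $s$ is the unique root of $\sum_jb_j^{a-1}=1$, and it is continuously
differentiable in $z$ by the implicit function theorem. At this root every
$b_j\le1$, so $s\ge\max_jz_j$. This proves the lower bound on the value, and the
choice $s=\max_jz_j+\delta$ proves the upper bound.

The gradient has components $b_j^{a-1}$. Differentiating once more gives the
stated Hessian, with $\alpha_j=(a-1)b_j^{a-2}/\delta$. H\"older's inequality
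gives $\sum_jb_j^{a-2}\le k^{1/(a-1)}\le e$. The last claim holds because
$b_i=0$ in that case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants in this proof may depend on $c$. We may assume that $k\ge1$. Set
\[
b=\sqrt{2(c+4)\ln n},\qquad A=\frac n{\sqrt k},\qquad \delta=\frac A{500k},\qquad
\Delta=\frac A{100},\qquad \rho=\frac\delta{4b}.
\]
Since $\Lambda\le n^{1/6}$, we have $k\le c'n^{1/3}/\sqrt{\ln n}$. For small $c'$
it follows that $2000\,k^{3/2}b\le\sqrt n$, which means that $\rho\ge\sqrt n$.
Let $v_1,\dots,v_k$ be independent and uniform on $\{-1,1\}^n$, and let
$a=3+\lceil\ln k\rceil$. For $1\le t\le k$, define
\begin{align*}
z_j(x)&=\langle v_j,x\rangle-3j\delta, &
g_t(x)&=\mu_{\delta,a}\big(z_1(x),\dots,z_t(x)\big),\\
W(x)&=A\big(\sqrt{1+\|x\|^2/\rho^2}-3\big), &
f_t(x)&=10\sqrt k\ \mu_{\Delta,3}\big(g_t(x),W(x)\big)+\tfrac12\|x\|^2 .
\end{align*}
We take $f=f_k$.

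\emph{Lipschitz constants.} By Lemma~\ref{lem:smax},
\[
\nabla^2f-I=10\sqrt k\,\big(p_1\nabla^2g_k+p_2\nabla^2W+\beta uu^T\big),
\qquad u=\nabla g_k-\nabla W,
\]
where $p_1,p_2\in[0,1]$ and $0\le\beta\le3e/\Delta$. All three terms are positive
semidefinite. The entries of $\nabla g_k$ are at most $1$ in absolute value. The
diagonal entries of $\nabla^2g_k$ are at most $ea/\delta$, and hence so are the
absolute values of all its entries. Also $\|\nabla W\|\le A/\rho=2000kb\le\sqrt n$
and $\|\nabla^2W\|\le A/\rho^2$. In particular, $\|u\|_\infty\le Ckb$ and
$\|u\|\le2\sqrt n$. These bounds give
\[
[\nabla^2f]_{ii}\le1+\frac{Ck^3\ln n}n,\qquad
\|\nabla^2f\,e_i\|\le1+\frac{Ck^2\ln n}{\sqrt n}.
\]
For small $c'$, the right-hand sides are at most $2$ and $2\Lambda$.

\emph{One vector per round.} Consider an idealized run of the algorithm in which
round $t$ is answered with gradients of $f_t$. Regard the output as a query of
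round $k$. A query $x$ of round $t$ is then independent of $v_t,\dots,v_k$. By
Hoeffding's inequality and a union bound, the following two statements hold with
probability at least $1-1/n$:
\begin{itemize}
\item $|\langle v_j,x\rangle|\le b\|x\|$ for every $t$, every query $x$ of round
$t$, and every $j\ge t$;
\item $|\langle v_i,v_j\rangle|\le b\sqrt n$ for all $i\ne j$.
\end{itemize}
We claim that on this event $\nabla f(x)=\nabla f_t(x)$ for every query $x$ of
round $t$.

If $\|x\|\le4\rho$, then $|\langle v_j,x\rangle|\le\delta$ for $j\ge t$. Thus
$z_j(x)\le z_t(x)-\delta$ for $j>t$, and these arguments can be deleted by
Lemma~\ref{lem:smax}. Now let $\|x\|>4\rho$. If
$\max_{j\le t}z_j(x)\ge b\|x\|+\delta$, the same arguments can again be deleted.
Otherwise, both $g_t(x)$ and $g_k(x)$ are at most $b\|x\|+2\delta$, while
\[
W(x)\ge A\,\frac{\|x\|}{4\rho}\ge(3\delta+\Delta)\frac{\|x\|}{4\rho}
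\ge b\|x\|+2\delta+\Delta .
\]
In this case the first argument of $\mu_{\Delta,3}$ can be deleted in both $f_t$
and $f$. This proves the claim. By induction on $t$, the real run coincides with
the idealized run on this event.

\emph{The gap.} Let $x$ be the output. If $\|x\|\le4\rho$, then
$f(x)\ge10\sqrt k\,z_k(x)\ge-40k^{3/2}\delta\ge-0.1n$. Otherwise $W(x)>0$, and so
$f(x)>0$. Lemma~\ref{lem:smax} also gives $|f(0)|\le0.1n$.

The point $x^\circ=-k^{-1/2}\sum_jv_j$ satisfies $\|x^\circ\|^2\le2n$ and
$\langle v_j,x^\circ\rangle\le-A/2$ for all $j$. Hence $g_k(x^\circ)\le-A/2$ and
$W(x^\circ)\le-A$, so that
\[
f^*\le f(x^\circ)\le10\sqrt k\,(-A/2+\Delta)+n=-3.9n .
\]
Thus $f(0)-f(x)\le0.2n$ while $f(0)-f^*\ge3.8n$, which proves the theorem.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Avron et~al.(2015)]{Avron15}
H.~Avron, A.~Druinsky, and A.~Gupta. Revisiting asynchronous linear solvers:
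Provable convergence rate through randomization. \emph{J. ACM}, 62(6), 2015.

\bibitem[Bousquet and Elisseeff(2002)]{BE02}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach.
Learn. Res.}, 2, 2002.

\bibitem[Bradley et~al.(2011)]{Bradley11}
J.~K. Bradley, A.~Kyrola, D.~Bickson, and C.~Guestrin. Parallel coordinate
descent for $L_1$-regularized loss minimization. In \emph{ICML}, 2011.

\bibitem[Bubeck et~al.(2019)]{Bubeck19}
S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly
parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.

\bibitem[Carson and Ma(2026)]{CM26}
E.~Carson and Y.~Ma. Asynchronous Jacobi and randomized Gauss--Seidel methods in
shared and distributed memory: A unified convergence-rate analysis.
arXiv:2609.15605, 2026.

\bibitem[Chaudhuri et~al.(2011)]{CMS11}
K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate. Differentially private empirical
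risk minimization. \emph{J. Mach. Learn. Res.}, 12, 2011.

\bibitem[Cheung et~al.(2021a)]{CCT21a}
Y.~K. Cheung, R.~Cole, and Y.~Tao. Fully asynchronous stochastic coordinate
descent: A tight lower bound on the parallelism achieving linear speedup.
\emph{Math. Program.}, 190, 2021a. arXiv:1811.03254.

\bibitem[Cheung et~al.(2021b)]{CCT21b}
Y.~K. Cheung, R.~Cole, and Y.~Tao. Parallel stochastic asynchronous coordinate
descent: Tight bounds on the possible parallelism. \emph{SIAM J. Optim.}, 31(1),
2021b.

\bibitem[Cole and Tao(2018)]{CT18}
R.~Cole and Y.~Tao. An analysis of asynchronous stochastic accelerated
coordinate descent. arXiv:1808.05156, 2018.

\bibitem[Derezi\'nski and Sidford(2025)]{DS25}
M.~Derezi\'nski and A.~Sidford. Approaching optimality for solving dense linear
systems with low-rank structure. arXiv:2507.11724, 2025.

\bibitem[Diakonikolas and Guzm\'an(2020)]{DG20}
J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex
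optimization. \emph{J. Mach. Learn. Res.}, 21, 2020.

\bibitem[Eldan(2013)]{Eldan13}
R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic
localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.

\bibitem[Fercoq and Qu(2020)]{FQ20}
O.~Fercoq and Z.~Qu. Restarting the accelerated coordinate descent method with a
rough strong convexity estimate. \emph{Comput. Optim. Appl.}, 75, 2020.

\bibitem[Fercoq and Richt\'arik(2015)]{FR15}
O.~Fercoq and P.~Richt\'arik. Accelerated, parallel, and proximal coordinate
descent. \emph{SIAM J. Optim.}, 25(4), 2015.

\bibitem[G\"uler(1992)]{Guler92}
O.~G\"uler. New proximal point algorithms for convex minimization. \emph{SIAM J.
Optim.}, 2(4), 1992.

\bibitem[Hannah et~al.(2019)]{HFY19}
R.~Hannah, F.~Feng, and W.~Yin. A2BCD: Asynchronous acceleration with optimal
complexity. In \emph{ICLR}, 2019.

\bibitem[Hanzely and Richt\'arik(2019)]{HR19}
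F.~Hanzely and P.~Richt\'arik. Accelerated coordinate descent with arbitrary
sampling and best rates for minibatches. In \emph{AISTATS}, 2019.

\bibitem[H.~Lin et~al.(2015)]{LMH15}
H.~Lin, J.~Mairal, and Z.~Harchaoui. A universal catalyst for first-order
optimization. In \emph{NeurIPS}, 2015.

\bibitem[Q.~Lin et~al.(2015)]{LLX15}
Q.~Lin, Z.~Lu, and L.~Xiao. An accelerated randomized proximal coordinate
gradient method and its application to regularized empirical risk minimization.
\emph{SIAM J. Optim.}, 25(4), 2015.

\bibitem[Liu and Wright(2015)]{LW15}
J.~Liu and S.~J. Wright. Asynchronous stochastic coordinate descent: Parallelism
and convergence properties. \emph{SIAM J. Optim.}, 25(1), 2015.

\bibitem[Liu et~al.(2015)]{Liu15}
J.~Liu, S.~J. Wright, C.~R\'e, V.~Bittorf, and S.~Sridhar. An asynchronous
parallel stochastic coordinate descent algorithm. \emph{J. Mach. Learn. Res.},
16, 2015. arXiv:1311.1873.

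\bibitem[Ma et~al.(2015)]{Ma15}
C.~Ma, V.~Smith, M.~Jaggi, M.~I. Jordan, P.~Richt\'arik, and M.~Tak\'a\v{c}.
Adding vs.\ averaging in distributed primal-dual optimization. In \emph{ICML},
2015.

\bibitem[Monteiro and Svaiter(2013)]{MS13}
R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid proximal
extragradient method for convex optimization and its implications to
second-order methods. \emph{SIAM J. Optim.}, 23(2), 2013.

\bibitem[Nemirovski(1994)]{Nem94}
A.~Nemirovski. On parallel complexity of nonsmooth convex optimization.
\emph{J. Complexity}, 10(4), 1994.

\bibitem[Nesterov(2012)]{Nesterov12}
Y.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization
problems. \emph{SIAM J. Optim.}, 22(2), 2012.

\bibitem[Peters et~al.(2019)]{PNM19}
B.~Peters, V.~Niculae, and A.~F.~T. Martins. Sparse sequence-to-sequence models.
In \emph{ACL}, 2019.

\bibitem[Richt\'arik and Tak\'a\v{c}(2016)]{RT16}
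P.~Richt\'arik and M.~Tak\'a\v{c}. Parallel coordinate descent methods for big
data optimization. \emph{Math. Program.}, 156, 2016.

\bibitem[Rudelson and Vershynin(2007)]{RV07}
M.~Rudelson and R.~Vershynin. Sampling from large matrices: An approach through
geometric functional analysis. \emph{J. ACM}, 54(4), 2007.

\bibitem[Russo and Zou(2016)]{RZ16}
D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using
information theory. In \emph{AISTATS}, 2016.

\bibitem[Spielman and Teng(2014)]{ST14}
D.~A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning
and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix
Anal. Appl.}, 35(3), 2014.

\bibitem[Tropp(2012)]{Tropp12}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12, 2012.

\bibitem[Xu and Raginsky(2017)]{XR17}
A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization
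capability of learning algorithms. In \emph{NeurIPS}, 2017.

\end{thebibliography}
\end{document}
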